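# Mirror symmetry breaking in the spectrum of a folded long-memory Gaussian time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $N\times N$ symmetric matrix obtained by folding one centered stationary Gaussian time series whose covariance is asymptotic to $ct^{2H-2}$, with $c>0$ and $1/2<H<1$. The law of this matrix is invariant under a change of sign. We ask whether the spectrum of a single sample is close to its own mirror image. In the Wigner normalization, we prove that the largest mismatch between the two is of exact order $N^{2H-3/2}$, and we identify its limit law. Mirror symmetry therefore holds asymptotically if and only if $H<3/4$. This transition is absent when the rows are independent.

The extreme eigenvalues diverge in pairs throughout $1/2<H<1$. The width of each fixed pair has Gaussian fluctuations for $H\le 3/4$ and an explicit non-Gaussian limit for $H>3/4$. For $3/4<H<5/6$, the variances of both eigenvalues of a pair diverge while the variance of their distance tends to zero.

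## I. Introduction

Correlations between the entries of a symmetric random matrix can change both the bulk and the edge of its spectrum. If the matrix is filled with a stochastic process, even the order of filling matters [4], and long memory can deform the limiting density substantially [5].

Hisakado and Kaneko [1] cut a time series of length $N^2$ into $N$ rows and reflect the upper triangle. For correlations decaying like $t^{-\gamma}$, they find that the fourth spectral moment diverges when $\gamma\le1/2$, that is, when the Hurst index $H=1-\gamma/2$ is at least $3/4$. From moments and simulations, they propose that the largest eigenvalue passes from finite to infinite at the same point. In [2] they prove the fourth-moment transition for a variant with independent rows.

The odd moments in [1] vanish because the ensemble is invariant under a change of sign. A time series, however, supplies only one matrix. **Is the spectrum of that one matrix symmetric about zero?** For the normalized eigenvalues $x_1\ge\dots\ge x_N$, we measure the asymmetry by
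$$\Delta_N=\max_{1\le k\le N}|x_k+x_{N+1-k}| .$$

We answer this question for every centered stationary Gaussian series with covariance asymptotic to $ct^{-\gamma}$, where $c>0$ and $0<\gamma<1$.

1. For fixed $k$, the eigenvalues $x_k$ and $x_{N+1-k}$ diverge like $\pm N^{H-1/2}$, with constants given by an integral operator (Theorem 1). In particular, the largest eigenvalue is already unbounded for $1/2<H<3/4$, which corrects the picture proposed in [1].
2. The variable $N^{3/2-2H}\Delta_N$ has a positive and finite limit in law (Theorem 2). Thus mirror symmetry is lost exactly at $H=3/4$. The two members of each extreme pair move together, with correlation tending to $+1$.
3. This common motion cancels in the width $x_k-x_{N+1-k}$. The remaining fluctuation is Gaussian for $H\le3/4$ and belongs to the second Wiener chaos for $H>3/4$ (Theorem 3).

The transition comes from the correlations between different rows, although these tend to zero for typical entries. They make $x_1+x_N$ behave like a weighted sum of order $N^2$ observations divided by $N^{3/2}$, and such a sum has size $N^{2H}$. With independent rows, $\Delta_N\to0$ in mean for all $H<1$.

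Earlier edge results cover other regimes. Tracy–Widom universality is known under sufficiently fast decay of correlations [6], and Gaussian fluctuations are known for an outlier created by a positive mean [7, 8]. For sample covariance matrices of long-memory data, Merlevède, Najim and Tian [9] and Tian [10] obtain compact-operator limits and Gaussian fluctuations. There the series are independent or have a cross-sectional covariance of bounded norm, whereas folding produces long memory in both directions.

The closest result for symmetric matrices is due to Hisakado [3]. It gives the first-order locations of paired outliers generated by bounded kernels and i.i.d. factors. The pairing in our Theorem 1 has the same mechanism. Our main results, Theorems 2 and 3, concern the deviations from this pairing.

The threshold $3/4$ is classical for quadratic functionals of Gaussian sequences [11, 12], and Rosenblatt limits for the entries of Wishart matrices appear in [13]. Our use of Hessians of spectral functions is inspired by Chatterjee [14]. Here we approximate the Hessian by a deterministic operator, which treats the Gaussian and non-Gaussian regimes together.

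Section II defines the model and collects the tools. Section III locates the outliers. Section IV establishes the phase transition, and Section V treats the widths. Section VI summarizes the regimes. Two lemmas are proved in the appendices.

## II. Time series and the folded matrix

In this section, we define the matrix and the objects that describe its limit.

### A. The model

Let $(A_t)$ be a centered stationary Gaussian sequence whose covariance $d_t=\mathrm E A_0A_t$ satisfies
$$d_0=1,\qquad d_t\sim c\,t^{-\gamma}\quad(t\to\infty),\qquad c>0,\quad 0<\gamma<1. \tag{1}$$
Put $H=1-\gamma/2$. Both power-law examples of [1] are included in this range: $d_t=(1+|t|)^{-\gamma}$, and the increments of fractional Brownian motion with $H>1/2$. Define
$$S_{ij}=S_{ji}=A_{(i-1)N+j},\qquad 1\le i\le j\le N. \tag{2}$$
The eigenvalues of $S/\sqrt N$ are $x_1\ge\dots\ge x_N$. For eigenvalues and eigenvectors, the index $-k$ stands for $N+1-k$.

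### B. The limiting objects

On $L^2=L^2[0,1]$, let $T_h$, $h\in\mathbb Z$, and $K$ be the integral operators with kernels
$$T_h(y,z)=|h+y-z|^{-\gamma},\qquad K(y,z)=\min(y,z)\,|y-z|^{-\gamma}.$$

**Lemma 1.** *The operators $T_0$ and $K$ are compact and strictly positive. The eigenvalues of $K$ are simple, and its eigenfunctions are continuous.*

The proof is in Appendix A. Write $K\phi_k=s_k^2\phi_k$, where $s_1>s_2>\dots>0$ and $(\phi_k)$ is an orthonormal basis. Let $\Pi_m$ be the projection onto the span of $\phi_1,\dots,\phi_m$, and set $\Phi_k(y)=\int_y^1\phi_k$.

Let $(W(f))_{f\in L^2}$ be the centered Gaussian family with $\mathrm EW(f)W(g)=\langle f,T_0g\rangle$. Up to a constant, $W(f)$ is the integral of $f$ against fractional Brownian motion of index $H$. Define
$$G_{jk}=W(\phi_j\Phi_k+\phi_k\Phi_j). \tag{3}$$

### C. Covariance estimates

We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_q$ for Schatten norms, and $[t]=1+|t|$. Constants $C$ do not depend on $N$ or on the truncation level $m$.

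We embed $\mathbb R^N$ isometrically in $L^2$ by $e_j\mapsto\sqrt N\,1_{((j-1)/N,j/N]}$ and write $f_j=\langle f,e_j\rangle$. Matrices are extended by zero on the orthogonal complement. A matrix $M$ then has kernel $NM_{\lceil Ny\rceil,\lceil Nz\rceil}$.

It is convenient to work with
$$X=\frac{S}{\sqrt c\,N^H}=V+V^{\mathsf T},\qquad V_{ij}=\epsilon_{ij}\frac{A_{(i-1)N+j}}{\sqrt c\,N^H},$$
where $\epsilon_{ij}=1,\frac12,0$ for $i<j$, $i=j$, $i>j$, respectively. Let $\lambda_n$ and $w_n$ be the ordered eigenvalues and unit eigenvectors of $X$. Then
$$x_n=\sqrt c\,N^{H-1/2}\lambda_n. \tag{4}$$

Write $(A_1,\dots,A_{N^2})=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. The covariance matrix $\Sigma$ is nonsingular. Otherwise the spectral measure of $(A_t)$ would have finite support, contradicting $d_t\to0$. Hence $X$ has a simple spectrum almost surely.

For $f\in L^2$, define deterministic linear maps from $\mathbb R^{N^2}$ to $\mathbb R^N$ by
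$$P_f\xi=V(\xi)f,\qquad Q_f\xi=V(\xi)^{\mathsf T}f,\qquad B_f=P_f+Q_f .$$
They depend linearly on $f$, and $B_f^{\mathsf T}g=B_g^{\mathsf T}f$ because $X$ is symmetric. Set
$$\sigma_N=\begin{cases}N^{-1/2},&\gamma>1/2,\\ (N^{-1}\log N)^{1/2},&\gamma=1/2,\\ N^{-\gamma},&\gamma<1/2.\end{cases}$$
Then $\sigma_N^2\asymp N^{-1}\sum_{|t|<N}[t]^{-2\gamma}$. We always have $N^{-\gamma}=O(\sigma_N)$, and $N^{-\gamma}=o(\sigma_N)$ when $\gamma\ge1/2$.

**Lemma 2.** *Assume (1).*

*(a) For $\|f\|\le1$,*
$$\|P_f\|^2+\|Q_f\|^2\le CN^{-\gamma},\quad \|P_f\|_4^2\le C\sigma_N,\quad \|Q_f\|_4^2\le C(N^{-\gamma}+N^{\gamma-1}\sigma_N).$$

*(b) If $f^N\to0$ weakly in $L^2$, then $\|B_{f^N}\|^2=o(N^{-\gamma})$ and $\|B_{f^N}\|_4^2=o(\sigma_N)$.*

*(c) The covariances of the Gaussian family $N^{\gamma/2}\langle\phi_j,X\phi_k\rangle$ converge to those of $(G_{jk})$.*

*(d) If $\gamma<1/2$, then $\lim_m\limsup_N N^\gamma\|(1-\Pi_m)B_{\phi_k}\|_4^2=0$ for each $k$.*

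*(e) The matrices $K_N=\mathrm EV^{\mathsf T}V$ converge to $K$ in norm. For every integer $p>1/(1-\gamma)$, we have $\operatorname{tr}K_N^p\le C$ and $\operatorname{tr}\Sigma^p\le CN^{2p(1-\gamma)}$.*

The proof is in Appendix B. Part (b) is the central estimate. It allows us to find the fluctuations of an eigenvalue without any rate of convergence for its eigenvector.

### D. Gaussian inequalities

We use four standard facts. The first two can be found in [15], and the last is the noncommutative Khintchine inequality [16].

- **(G1)** If $F$ is $L$-Lipschitz, then $\Pr(|F(\xi)-\mathrm EF|>t)\le2e^{-t^2/(CL^2)}$.
- **(G2)** If $F$ is locally Lipschitz and integrable and $q\ge2$, then $\mathrm E|F-\mathrm EF|^q\le C_q\mathrm E\|\nabla F\|^q$.
- **(G3)** For symmetric $M$, the $r$-th cumulant of $\langle\xi,M\xi\rangle$ is $2^{r-1}(r-1)!\operatorname{tr}M^r$. In particular, its variance is $2\|M\|_2^2$.
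- **(G4)** For a matrix $Z$ with centered jointly Gaussian entries and an integer $q\ge1$,
$$\mathrm E\operatorname{tr}(Z^{\mathsf T}Z)^q\le C_q\big(\operatorname{tr}(\mathrm EZ^{\mathsf T}Z)^q+\operatorname{tr}(\mathrm EZZ^{\mathsf T})^q\big).$$

None of these constants depends on the dimension. From now on, fix an integer $p>\max\{1/\gamma,1/(1-\gamma)\}$.

## III. Location of the extreme eigenvalues

In this section, we find the first-order behavior of the extreme eigenvalues and their eigenvectors.

**Theorem 1.** *Assume (1). For each fixed $k$, almost surely,*
$$N^{1/2-H}x_{\pm k}\longrightarrow\pm\sqrt c\,s_k .$$

### A. The triangular part

We first prove that
$$\eta_N:=\|V^{\mathsf T}V-K\|+\|KV\|\longrightarrow0\quad\text{in probability}. \tag{5}$$

Let $Z=V(1-\Pi_m)$, which acts on the finite-dimensional space $\mathbb R^N+\operatorname{ran}\Pi_m$. By Lemma 2(e),
$$\operatorname{tr}(\mathrm EZ^{\mathsf T}Z)^{p+1}\le\|(1-\Pi_m)K_N(1-\Pi_m)\|\operatorname{tr}K_N^p\le Cs_{m+1}^2+o(1).$$
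Next, $\mathrm EZZ^{\mathsf T}\le\mathrm EVV^{\mathsf T}$, and the $(i,i')$ entry of the latter is bounded by $CN^{\gamma-1}|d_{(i-i')N}|$. Summing along rows gives $\|\mathrm EVV^{\mathsf T}\|\le C(N^{\gamma-1}+N^{-\gamma})$. By the choice of $p$, it follows that $\operatorname{tr}(\mathrm EZZ^{\mathsf T})^{p+1}\to0$. Thus (G4) yields
$$\limsup_N\mathrm E\|V(1-\Pi_m)\|^{2p+2}\le Cs_{m+1}^2 . \tag{6}$$

For fixed $f$, the mean of $\|Vf\|^2$ tends to $\langle f,Kf\rangle$, and its variance is $2\|P_f\|_4^4\to0$. By polarization, $\Pi_mV^{\mathsf T}V\Pi_m\to\Pi_mK\Pi_m$ in probability. Together with (6), this shows that $\|V\|$ is tight and, on letting $m\to\infty$, that $\|V^{\mathsf T}V-K\|\to0$ in probability.

Lemma 2(a) also gives $\Pi_mV\Pi_m\to0$ in probability. The inequality
$$\|KV\|\le s_{m+1}^2\|V\|+\|K\|\big(\|\Pi_mV\Pi_m\|+\|V(1-\Pi_m)\|\big)$$
completes the proof of (5).

Call a deterministic sequence of values of $\xi$, with $N\to\infty$, *regular* if $\eta_N\to0$ and each $X$ has a simple spectrum. By (5), there are numbers $\varepsilon_N\to0$ with $\Pr(\eta_N>\varepsilon_N)\to0$. Consequently, **a quantity that tends to zero along every regular sequence tends to zero in probability.**

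### B. Pairing

Fix a regular sequence and put $\psi_k=V\phi_k/s_k$. Then
$$\langle\psi_j,\psi_k\rangle\to\delta_{jk},\qquad \langle\phi_j,\psi_k\rangle=\frac{\langle\phi_j,KV\phi_k\rangle}{s_j^2s_k}\to0 .$$
Hence $\psi_k\to0$ weakly, and the vectors $v_{\pm k}=(\phi_k\pm\psi_k)/\sqrt2$ are asymptotically orthonormal. Since $V\Pi_m=\sum_{j\le m}s_j\psi_j\otimes\phi_j$ and $\|V(1-\Pi_m)\|\to s_{m+1}$,
$$\limsup_N\Big\|X-\sum_{j\le m}s_j(v_j\otimes v_j-v_{-j}\otimes v_{-j})\Big\|\le2s_{m+1}.$$
As $m$ is arbitrary, Weyl's inequality gives $\lambda_{\pm k}\to\pm s_k$. We also obtain $\|Xv_{\pm k}\mp s_kv_{\pm k}\|\to0$. The $s_k$ are distinct, so with suitable signs of the eigenvectors,
$$\Big\|w_{\pm k}-\frac{\phi_k\pm\psi_k}{\sqrt2}\Big\|\to0,\qquad w_{\pm k}-\frac{\phi_k}{\sqrt2}\to0\ \text{ weakly}. \tag{7}$$

In particular, $\lambda_{\pm k}\to\pm s_k$ in probability. Moreover, $\|\Sigma\|\le CN^{2(1-\gamma)}$, and therefore
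$$\|X(\xi)\|_2^2\le\frac{2\langle\xi,\Sigma\xi\rangle}{cN^{2H}}\le CN^{-\gamma}\|\xi\|^2. \tag{8}$$
Each $\lambda_n$ is thus $CN^{-\gamma/2}$-Lipschitz in $\xi$. By (G1), $\mathrm E\lambda_{\pm k}\to\pm s_k$, and for every $\delta>0$ and all large $N$,
$$\Pr(|\lambda_{\pm k}\mp s_k|\ge\delta)\le2e^{-\delta^2N^\gamma/C}. \tag{9}$$
The Borel–Cantelli lemma and (4) prove Theorem 1. ∎

The order parameter $x_1^2/N$ suggested in [1] therefore tends to zero on both sides of $H=3/4$. The next section shows that $\Delta_N$ does separate the two phases.

## IV. Phase transition of the mirror symmetry

In this section, we determine the leading fluctuations of the spectrum.

**Theorem 2.** *Assume (1).*

*(a) Jointly for both signs and any finite set of $k$, in law and with convergence of covariances,*
$$N^{3/2-2H}(x_{\pm k}-\mathrm Ex_{\pm k})\longrightarrow\frac{\sqrt c}{2}\,G_{kk}.$$
*Each $G_{kk}$ has positive variance. In particular, $\operatorname{Corr}(x_1,x_N)\to1$.*

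*(b) Almost surely $0<\sup_k|G_{kk}|<\infty$, and*
$$N^{3/2-2H}\Delta_N\longrightarrow\sqrt c\,\sup_{k\ge1}|G_{kk}|\quad\text{in law}.$$
*Thus, in probability, $\Delta_N\to0$ for $H<3/4$ and $\Delta_N\to\infty$ for $H>3/4$. At $H=3/4$, it converges in law without rescaling.*

### A. A fixed pair

When the spectrum is simple, first-order perturbation theory gives $\nabla\lambda_n=B_{w_n}^{\mathsf T}w_n$. Let
$$L_k=\tfrac12\langle\phi_k,X\phi_k\rangle,\qquad b=w_{\pm k}-\phi_k/\sqrt2 .$$
Expanding the gradient, we find
$$\nabla(\lambda_{\pm k}-L_k)=B_b^{\mathsf T}(\sqrt2\,\phi_k+b).$$
By Lemma 2(a), the squared norm of this vector is at most $CN^{-\gamma}$. By (7) and Lemma 2(b), it is $o(N^{-\gamma})$ along every regular sequence. Bounded convergence and (G2) give
$$\mathrm E(\lambda_{\pm k}-\mathrm E\lambda_{\pm k}-L_k)^2=o(N^{-\gamma}). \tag{10}$$
Lemma 2(c) and (4) now yield the convergence in part (a). Finally, $2\phi_k\Phi_k=-(\Phi_k^2)'$ is not identically zero and $T_0$ is strictly positive. Hence $\operatorname{Var}G_{kk}>0$. ∎

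### B. The whole spectrum

For part (b), we must control all indices in $I_m=\{n:m<n\le N-m\}$ simultaneously. We combine a bound on the largest gradient with a bound on the sum of the gradients.

#### i. The largest gradient

Define
$$\beta_m=\limsup_N\ N^\gamma\sup\{\|B_f\|^2:\|f\|\le1,\ \Pi_mf=0\}.$$
Then $\beta_m\to0$. Otherwise a diagonal choice would produce a weakly null sequence contradicting Lemma 2(b).

Along a regular sequence, (7) gives $\phi_j=(w_j+w_{-j})/\sqrt2+o(1)$ for $j\le m$. By orthogonality of the eigenvectors, $\max_{n\in I_m}\|\Pi_mw_n\|\to0$. Since $\|\nabla\lambda_n\|\le\|B_{w_n}\|$, Lemma 2(a) and bounded convergence imply
$$\limsup_N\ N^\gamma\,\mathrm E\max_{n\in I_m}\|\nabla\lambda_n\|^2\le\beta_m. \tag{11}$$

#### ii. The sum of the gradients

Let $\mathcal X$ be the linear map $\xi\mapsto X(\xi)$ into matrices with the Hilbert–Schmidt inner product. Then $\nabla\lambda_n=\mathcal X^{\mathsf T}(w_n\otimes w_n)$, and the matrices $w_n\otimes w_n$ are orthonormal. Jensen's inequality, (8) and Lemma 2(e) give
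$$\sum_{n=1}^N\|\nabla\lambda_n\|^{2p}\le\operatorname{tr}(\mathcal X\mathcal X^{\mathsf T})^p\le CN^{-2Hp}\operatorname{tr}\Sigma^p\le CN^{-\gamma p}. \tag{12}$$

#### iii. The limit of the maximum

Apply (G2) with $q=2p+2$ and combine (11) with (12). This gives
$$\limsup_N\ \sum_{n\in I_m}\mathrm E\big|N^{\gamma/2}(\lambda_n-\mathrm E\lambda_n)\big|^{2p+2}\le C\beta_m. \tag{13}$$
By part (a) and Fatou's lemma, $\sum_{k>m}\mathrm E|G_{kk}|^{2p+2}\le C\beta_m$. Hence $\sup_k|G_{kk}|$ is almost surely finite. It is positive because $G_{11}\ne0$ almost surely.

Since $X$ and $-X$ have the same law, $\mathrm E(\lambda_k+\lambda_{-k})=0$ for every $k$. Part (a) therefore gives
$$N^{\gamma/2}\max_{k\le m}|\lambda_k+\lambda_{-k}|\longrightarrow\max_{k\le m}|G_{kk}|\quad\text{in law}.$$
By (13), the corresponding maximum over $I_m$ tends to zero in probability when first $N\to\infty$ and then $m\to\infty$. This proves part (b). ∎

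### C. The role of the folding

**Proposition 1.** *Let $S$ be given by (2) for any centered Gaussian vector with covariance $\Sigma$. Then*
$$\mathrm E\Delta_N\le C\sqrt{\|\Sigma\|\log(2N)/N}.$$

*Proof.* Each $x_k+x_{-k}$ has mean zero and is $2\sqrt{2\|\Sigma\|/N}$-Lipschitz in $\xi$. Apply (G1), take a union bound over $k$, and integrate the tail. ∎

Suppose the rows are independent copies of a series satisfying (1), as in [2]. Then $\Sigma$ is block diagonal with $\|\Sigma\|\le CN^{1-\gamma}$, so $\mathrm E\Delta_N\to0$ for every $H\in(1/2,1)$. The transition of Theorem 2 thus requires the correlations between rows. Proposition 1 also gives $\mathrm E\Delta_N\to0$ for a folded Gaussian series with absolutely summable covariance, such as exponential decay.

## V. Fluctuations of the width

In this section, we study $\ell_k=x_k-x_{-k}$, in which the linear term of (10) cancels. Put
$$a_{jk}=\frac{s_k}{s_k^2-s_j^2}\quad(j\ne k),\qquad a_{kk}=\frac1{4s_k}.$$

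**Theorem 3.** *Assume (1). The following limits hold jointly for any finite set of $k$, in law and with convergence of covariances. Every limit has positive variance.*

*(a) If $1/2<H<3/4$, then $c^{-1/2}N^{1-H}(\ell_k-\mathrm E\ell_k)$ converges to a centered Gaussian family with covariance*
$$\frac2{s_js_k}\sum_{h\in\mathbb Z}\int_0^1\big\langle1_{[\tau,1]}\phi_j,\ T_h(1_{[\tau,1]}\phi_k)\big\rangle^2\,d\tau .$$

*(b) If $H=3/4$, then $c^{-1/2}N^{1/4}(\log N)^{-1/2}(\ell_k-\mathrm E\ell_k)$ converges to a centered Gaussian family with covariance*
$$\frac4{s_js_k}\int_0^1\Phi_j^2\,\Phi_k^2 .$$

*(c) If $3/4<H<1$, then*
$$c^{-1/2}N^{5/2-3H}(\ell_k-\mathrm E\ell_k)\longrightarrow\Xi_k:=\sum_{j\ge1}a_{jk}\big(G_{jk}^2-\mathrm EG_{jk}^2\big).$$
*The series converges in mean square, and $\Xi_k$ is not Gaussian.*

Let $D_k=\lambda_k-\lambda_{-k}$. By (4), the normalized variable equals $(D_k-\mathrm ED_k)/\sigma_N$ in all three cases.

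### A. Reduction to a quadratic form

Fix $k$, on which constants may now depend, and write $B=B_{\phi_k}$. The operator $M_k=\sum_ja_{jk}\,\phi_j\otimes\phi_j$ is bounded, and $|a_{jk}-1/s_k|\le Cs_j^2$ for $j>k$. Define
$$Y_k=\langle\xi,B^{\mathsf T}M_kB\xi\rangle=\sum_ja_{jk}\langle\phi_j,X\phi_k\rangle^2 .$$
We claim that, for every $0<\gamma<1$,
$$\operatorname{Var}(D_k-Y_k)=o(\sigma_N^2). \tag{14}$$

#### i. Smoothing

Choose $\delta>0$ with $3\delta<\min_{j\ne k}|s_j-s_k|$. Take a smooth even function $\chi$ that equals $|x|$ when $\big||x|-s_k\big|\le\delta$ and vanishes when $\big||x|-s_k\big|\ge2\delta$. Put $F=\operatorname{tr}\chi(X)$.

On the open set
$$\Omega=\{|\lambda_{\pm j}\mp s_j|<\delta\text{ for both signs and all }j\le k+1\},$$
we have $F=D_k$, and $\lambda_{\pm k}$ are at distance at least $\delta$ from all other eigenvalues. By (9), $\Pr(\Omega^c)$ decays faster than any power of $N$. Since $|F|\le CN$ and $D_k$ has bounded fourth moment, $\mathrm E(F-D_k)^2=o(\sigma_N^2)$.

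By Duhamel's formula, the second derivative of $\operatorname{tr}e^{itX}$ in symmetric directions $M,M'$ is bounded by $t^2\|M\|_2\|M'\|_2$. Fourier inversion of $\chi$ and (8) therefore give $\|\nabla^2F\|\le C$. Thus $\|\nabla^2F\|_2\le CN$ everywhere.

The function $F-Y_k$ is even in $\xi$, so its gradient has mean zero. We apply (G2) to the function and then to each of its partial derivatives:
$$\operatorname{Var}(F-Y_k)\le C\,\mathrm E\big\|\nabla^2F-2B^{\mathsf T}M_kB\big\|_2^2. \tag{15}$$
The contribution of $\Omega^c$ to the right-hand side is $o(\sigma_N^2)$.

#### ii. The Hessian

Let $R_n=\sum_{n'\ne n}(\lambda_n-\lambda_{n'})^{-1}w_{n'}\otimes w_{n'}$. On $\Omega$ we have $\|R_{\pm k}\|\le1/\delta$, and second-order perturbation theory gives
$$\nabla^2F=2B_{w_k}^{\mathsf T}R_kB_{w_k}-2B_{w_{-k}}^{\mathsf T}R_{-k}B_{w_{-k}} .$$
Hölder's inequality for Schatten norms states that
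$$\|B_f^{\mathsf T}RB_g\|_2\le\|B_f\|_4\,\|R\|\,\|B_g\|_4. \tag{16}$$
By Lemma 2(a), the norm in (15) is therefore at most $C\sigma_N$ on $\Omega$. By bounded convergence, it remains to show that this norm is $o(\sigma_N)$ along every regular sequence.

Such a sequence eventually lies in $\Omega$. By (7) and Lemma 2(b), $\|B_{w_{\pm k}}-B/\sqrt2\|_4^2=o(\sigma_N)$. Hence
$$\|\nabla^2F-B^{\mathsf T}(R_k-R_{-k})B\|_2=o(\sigma_N). \tag{17}$$

The matrix $R_k-R_{-k}$ is diagonal in the basis $(w_n)$. For fixed $j\ne k$, its eigenvalues on $w_{\pm j}$ tend to
$$\frac1{s_k-s_j}+\frac1{s_k+s_j}=2a_{jk}.$$
On $w_{\pm k}$, they tend to $1/(2s_k)=2a_{kk}$. For $m\ge k$, its eigenvalues with indices in $I_m$ are uniformly within $Cs_{m+1}^2+o(1)$ of $2/s_k$. Using (7), we obtain
$$R_k-R_{-k}=\frac2{s_k}\mathrm{Id}_{\mathbb R^N}+2\sum_{j\le m}\Big(a_{jk}-\frac1{s_k}\Big)(\phi_j\otimes\phi_j+\psi_j\otimes\psi_j)+\mathcal E,$$
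where $\limsup_N\|\mathcal E\|\le Cs_{m+1}^2$.

The terms containing $\psi_j$ are negligible. Indeed, $\psi_j\to0$ weakly, so Lemma 2(b) gives
$$\|B^{\mathsf T}(\psi_j\otimes\psi_j)B\|_2=\|B_{\phi_k}^{\mathsf T}\psi_j\|^2=\|B_{\psi_j}^{\mathsf T}\phi_k\|^2=o(N^{-\gamma})=o(\sigma_N).$$
The range of $B$ lies in $\mathbb R^N$. Thus (16) and (17) yield
$$\limsup_N\ \sigma_N^{-1}\|\nabla^2F-2B^{\mathsf T}M_kB\|_2\le Cs_{m+1}^2 .$$
Letting $m\to\infty$ proves (14).

### B. The case $H\le3/4$

Here $N^{-\gamma}=o(\sigma_N)$. Consider
$$Y_k-\frac{\|X\phi_k\|^2}{s_k}=\sum_j\Big(a_{jk}-\frac1{s_k}\Big)\langle\phi_j,X\phi_k\rangle^2 .$$
Each term has standard deviation $O(N^{-\gamma})$. By (G3) and (16), the sum over $j>m\ge k$ has standard deviation at most $Cs_{m+1}^2\sigma_N$. The whole expression therefore has variance $o(\sigma_N^2)$.

Lemma 2(a) gives $\|Q_{\phi_k}\|_4^2=o(\sigma_N)$, and hence $\|B^{\mathsf T}B-P_{\phi_k}^{\mathsf T}P_{\phi_k}\|_2=o(\sigma_N)$. Together with (14), this shows that
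$$\operatorname{Var}\big(D_k-\|V\phi_k\|^2/s_k\big)=o(\sigma_N^2).$$

A fixed linear combination of the $\|V\phi_k\|^2$ is a quadratic form in $\xi$. Its matrix has operator norm $O(N^{-\gamma})=o(\sigma_N)$ and Hilbert–Schmidt norm $O(\sigma_N)$. By (G3), after division by $\sigma_N$, all its cumulants of order at least three tend to zero.

It remains to find the covariances. In the notation of Appendix B, Wick's formula and (B4) give
$$\operatorname{Cov}(\|V\phi_j\|^2,\|V\phi_k\|^2)=\frac2{N^2}\sum_{i,i'}\langle J_i\phi_j,T^N_{i-i'}J_{i'}\phi_k\rangle^2. \tag{18}$$
Put $h=i-i'$. By (B1), each summand is at most $C[h]^{-2\gamma}$.

If $\gamma>1/2$, this bound is summable in $h$. For fixed $h$ and $i/N\to\tau$, the summand tends to $\langle1_{[\tau,1]}\phi_j,T_h(1_{[\tau,1]}\phi_k)\rangle^2$. Dominated convergence gives the covariance in (a). For $j=k$, the term $h=0$ is positive because $T_0$ is strictly positive.

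If $\gamma=1/2$, fix a large number $L$. The terms with $|h|<L$ or $|h|>N/L$ contribute $O(N^{-1}\log L)$ to (18). By (B2), each remaining summand equals
$$|h|^{-1}\big(\Phi_j(i/N)^2\Phi_k(i/N)^2+\varepsilon\big),$$
where $\varepsilon\to0$ uniformly when $N\to\infty$ and then $L\to\infty$. Since $\sum_{L\le|h|\le N/L}|h|^{-1}\sim2\log N$, the expression (18) divided by $\sigma_N^2$ tends to $4\int_0^1\Phi_j^2\Phi_k^2$. This is positive for $j=k$, and (b) follows.

### C. The case $H>3/4$

Now $\sigma_N=N^{-\gamma}$. By Lemma 2(c), the first $m$ terms of $N^\gamma(Y_k-\mathrm EY_k)$ converge to the first $m$ terms of $\Xi_k$. The convergence is joint in $k$ and includes second moments.

By (G3) and (16), any block of terms with $j>m$ has variance at most $CN^{2\gamma}\|(1-\Pi_m)B\|_4^4$. Lemma 2(d) then shows that the series $\Xi_k$ is Cauchy in mean square and that the truncation can be removed. With (14), this proves the convergence in (c).

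To see that $\Xi_k\ne0$, consider the bounded linear map on $L^2$ given by
$$f\longmapsto f\,\Phi_k+\phi_k\int_\cdot^1f=-\Big(\Phi_k\int_\cdot^1f\Big)'.$$
It is injective on functions supported in an interval where $\Phi_k$ has no zero, so it has infinite rank. Since $T_0$ is strictly positive, the variables $(G_{jk})_{j\ge1}$ span an infinite-dimensional space. Choose a nonzero $Z$ in this span that is orthogonal to $G_{jk}$ for all $j<k$. As $a_{jk}>0$ for $j\ge k$,
$$\operatorname{Cov}(\Xi_k,Z^2)=2\sum_{j\ge k}a_{jk}(\mathrm EG_{jk}Z)^2>0 .$$

Thus $\Xi_k$ is a nonzero element of the second Wiener chaos. It has the form $\sum_i\alpha_i(g_i^2-1)$ with independent standard Gaussian $g_i$, and its fourth cumulant $48\sum_i\alpha_i^4$ is positive. It is therefore not Gaussian, which completes the proof of Theorem 3. ∎

## VI. Concluding remarks

For a folded Gaussian series satisfying (1), two changes take place at $H=3/4$. The spectrum of a single sample stops being asymptotically symmetric, and above this point the widths of the extreme pairs stop being asymptotically Gaussian. The growth law of the largest eigenvalue is the same on both sides. Table I collects the results.

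**Table I.** Orders of magnitude under (1), for fixed $k$.

| | $1/2<H<3/4$ | $H=3/4$ | $3/4<H<1$ |
|---|---|---|---|
| Location of $x_{\pm k}$ | $\pm N^{H-1/2}$ | $\pm N^{1/4}$ | $\pm N^{H-1/2}$ |
| $\Delta_N$, and standard deviation of $x_{\pm k}$ | $N^{2H-3/2}\to0$ | $1$ | $N^{2H-3/2}\to\infty$ |
| Standard deviation of $\ell_k$ | $N^{H-1}$ | $N^{-1/4}\sqrt{\log N}$ | $N^{3H-5/2}$ |
| Limit law of $\ell_k$ | Gaussian | Gaussian | second chaos |
| $\Delta_N$ with independent rows | $\to0$ | $\to0$ | $\to0$ |

The table reveals a further threshold at $H=5/6$. For $3/4<H<5/6$, both ends of the spectrum have diverging variance, while their distance is deterministic up to a vanishing error. For $H>5/6$, the variance of the distance diverges as well.

The proofs use Gaussianity, and the series is normalized by its true mean and variance. We have not treated heavy-tailed returns or normalization by sample statistics, both of which matter for financial data.

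## Appendix A. Proof of Lemma 1

By the Schur test, the part of the kernel of $T_h$ on $|h+y-z|<\delta$ has operator norm $O(\delta^{1-\gamma})$. The remaining kernel is bounded, so $T_h$ is compact. The same argument applies to $K$.

The Fourier transform of $|y|^{-\gamma}$ is a positive multiple of $|\omega|^{\gamma-1}$, so $T_0$ is strictly positive. So is $K$, because
$$\langle f,Kf\rangle=\int_0^1\langle1_{[\tau,1]}f,T_0(1_{[\tau,1]}f)\rangle\,d\tau .$$

Let $K\phi=\kappa\phi$ with $\kappa>0$. By Young's inequality, some power of $K$ maps $L^2$ into $L^\infty$, so $\phi$ is bounded. The formula $\phi(y)=\kappa^{-1}\int_0^1K(y,z)\phi(z)\,dz$ then defines a continuous function on $[0,\infty)$.

For simplicity of the eigenvalues, we adapt the dilation idea used for $T_0$ in [10]. The kernel of $K$ is homogeneous of degree $1-\gamma$. Hence, for $\rho>1$,
$$\int_0^\rho K(y,z)\phi(z/\rho)\,dz=\rho^{2-\gamma}\kappa\,\phi(y/\rho).$$
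Multiplying by $\phi(y)$ and integrating over $[0,1]$ gives
$$\int_1^\rho\phi(z)\phi(z/\rho)\,dz=(\rho^{2-\gamma}-1)\int_0^1\phi(y)\phi(y/\rho)\,dy .$$
Divide by $\rho-1$ and let $\rho\downarrow1$. We obtain $\phi(1)^2=(2-\gamma)\|\phi\|^2$. An eigenspace of dimension at least two would contain a nonzero function vanishing at $1$, which is impossible. ∎

## Appendix B. Proof of Lemma 2

### i. Covariance blocks

For $h\in\mathbb Z$ and $|r|<N$, define the $N\times N$ matrices
$$(T^N_h)_{jj'}=\frac{N^{\gamma-1}}c\,d_{hN+j-j'},\qquad (U^N_r)_{ii'}=\frac{N^{2\gamma-1}}c\,d_{(i-i')N+r}\,1_{|i-i'|\ge2}.$$

By (1), the kernel of $T_h^N$ is bounded in absolute value by $C|h+y-z|^{-\gamma}$. For fixed $h$, it converges to $|h+y-z|^{-\gamma}$ uniformly on $|h+y-z|\ge\delta$. The Schur test controls the remaining strip, so
$$\|T_h^N\|\le C[h]^{-\gamma},\qquad \|T_h^N-T_h\|\to0\quad\text{for fixed }h. \tag{B1}$$
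As $|h|\to\infty$, the kernel of $|h|^\gamma T_h^N$ tends to $1$ uniformly in $y,z,N$. Hence
$$\lim_{|h|\to\infty}\sup_N\big\||h|^\gamma T^N_h-1\otimes1\big\|=0. \tag{B2}$$
For $|i-i'|\ge2$, we have $|(i-i')N+r|\ge N[i-i']/3$. The kernel of $U_r^N$ is therefore bounded by $C|y-z|^{-\gamma}$, and the argument for (B1) gives
$$\max_{|r|<N}\|U^N_r-T_0\|\to0. \tag{B3}$$

Let $J_i=\operatorname{diag}(\epsilon_{i1},\dots,\epsilon_{iN})$ and $J_i'=\operatorname{diag}(\epsilon_{1i},\dots,\epsilon_{Ni})$. If $i/N\to\tau$, these symmetric contractions converge strongly to multiplication by $1_{[\tau,1]}$ and $1_{[0,\tau]}$, respectively. The definitions give
$$\mathrm E(Vf)_i(Vg)_{i'}=(P_fP_g^{\mathsf T})_{ii'}=\frac1N\langle J_if,T^N_{i-i'}J_{i'}g\rangle. \tag{B4}$$
Separating neighboring rows from distant rows gives $Q_fQ_f^{\mathsf T}=\mathcal N_f+\mathcal F_f$, where
$$\mathcal N_f=\frac1N\sum_{|i-i'|\le1}f_if_{i'}\,J_iT^N_{i-i'}J_{i'},\qquad (\mathcal F_f)_{jj'}=\frac{\langle J_j'f,U^N_{j-j'}J_{j'}'f\rangle}{N^{1+\gamma}}. \tag{B5}$$

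### ii. Part (a)

Let $\|f\|\le1$. By (B1) and (B4), the entries of $P_fP_f^{\mathsf T}$ are bounded by $CN^{-1}[i-i']^{-\gamma}$. Row sums give $\|P_f\|^2\le CN^{-\gamma}$. Summing squares gives $\|P_f\|_4^2=\|P_fP_f^{\mathsf T}\|_2\le C\sigma_N$.

For $|h|\le1$, summing squares gives $\|T_h^N\|_2\le CN^\gamma\sigma_N$. Also, $\sum_{|i-i'|\le1}|f_if_{i'}|\le3$. Thus (B1), (B3) and (B5) imply
$$\|\mathcal N_f\|\le C/N,\qquad\|\mathcal N_f\|_2\le CN^{\gamma-1}\sigma_N,\qquad\|\mathcal F_f\|_2\le CN^{-\gamma}. \tag{B6}$$
These give the bounds on $Q_f$.

### iii. Part (b)

Let $f=f^N\to0$ weakly. We claim that
$$\max_{i,i'}\ [i-i']^\gamma\,|\langle J_if,T^N_{i-i'}J_{i'}f\rangle|\to0. \tag{B7}$$
Suppose not, and choose indices along which this quantity stays away from zero. Pass to a subsequence on which $i'/N$ converges and $h=i-i'$ is either constant or satisfies $|h|\to\infty$. By (B1) or (B2), $[h]^\gamma T_h^N$ converges in norm to a compact operator. Moreover, $J_{i'}f\to0$ weakly. Hence $[h]^\gamma T_h^NJ_{i'}f\to0$ in norm, a contradiction.

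By (B7), both estimates on $P_f$ in part (a) gain a factor $o(1)$. The same compactness argument, with (B3), shows that the numerators of $\mathcal F_f$ in (B5) tend to zero uniformly. Thus $\|\mathcal F_f\|_2=o(N^{-\gamma})$. Finally, the two bounds on $\mathcal N_f$ in (B6) are already $o(N^{-\gamma})$ and $o(\sigma_N)$, respectively.

### iv. Parts (c) and (d)

Put $i=\lceil Ny\rceil$ and $i'=\lceil Nz\rceil$. By (B2), for $y\ne z$,
$$N^\gamma\langle J_i\phi_k,T^N_{i-i'}J_{i'}\phi_{k'}\rangle\longrightarrow\Phi_k(y)\Phi_{k'}(z)|y-z|^{-\gamma}. \tag{B8}$$
By (B1), the left-hand side is bounded by $C|y-z|^{-\gamma}$. By (B4), it is the kernel of $N^\gamma P_{\phi_k}P_{\phi_{k'}}^{\mathsf T}$.

Integrate (B8) against $\phi_j(y)\phi_{j'}(z)$ and use dominated convergence. The covariances of $N^{\gamma/2}\langle\phi_j,V\phi_k\rangle$ converge to those of $W(\phi_j\Phi_k)$. Symmetrizing in $j,k$ proves (c).

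Now let $\gamma<1/2$. The dominating kernel is square integrable, so $N^\gamma P_{\phi_k}P_{\phi_k}^{\mathsf T}$ converges in Hilbert–Schmidt norm. The same holds for $N^\gamma Q_{\phi_k}Q_{\phi_k}^{\mathsf T}$. Indeed, $N^\gamma\|\mathcal N_{\phi_k}\|_2\to0$ by (B6), and by (B3) the kernel of $N^\gamma\mathcal F_{\phi_k}$ converges boundedly to $\langle1_{[0,y]}\phi_k,T_0(1_{[0,z]}\phi_k)\rangle$.

For $M=P_{\phi_k}$ or $M=Q_{\phi_k}$, we have
$$\|(1-\Pi_m)M\|_4^2=\|(1-\Pi_m)MM^{\mathsf T}(1-\Pi_m)\|_2 .$$
The compression of a fixed Hilbert–Schmidt operator by $1-\Pi_m$ tends to zero in Hilbert–Schmidt norm. This proves (d).

### v. Part (e)

We have
$$(K_N)_{jj'}=\Big(\frac1N\sum_i\epsilon_{ij}\epsilon_{ij'}\Big)(T_0^N)_{jj'},$$
and the prefactor is $\min(j,j')/N+O(1/N)$. The argument for (B1) therefore gives $\|K_N-K\|\to0$.

For the traces, let $M$ be an $n\times n$ matrix with $|M_{st}|\le[s-t]^{-\gamma}$. Put $u(t)=[t]^{-\gamma}1_{|t|<n}$ and $p'=p/(p-1)$. The condition $p>1/(1-\gamma)$ means that $\gamma p'<1$. Young's convolution inequality gives
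$$|\operatorname{tr}M^p|\le n\,u^{*p}(0)\le n\|u\|_{\ell^{p'}}^p\le Cn^{p(1-\gamma)}.$$
Apply this to constant multiples of $N^{1-\gamma}K_N$, with $n=N$, and of $\Sigma$, with $n=N^2$. ∎
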